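# Sharp rates in Ekeland's variational principle for Lipschitz vector problems ordered by quasiconvex or quasiconcave criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ekeland-type theorems for variable ordering structures usually assume inclusions between the ordering sets at different points, or else reach only a scalarized conclusion. We ask whether transitivity can replace these inclusions when the ordering sets are not cones. We consider Lipschitz objectives with values in $\mathbb R^m$, $m\ge2$, ordered by continuous criteria that increase in a fixed cone of directions around a vector $k^0$. We prove a vector variational principle for $\varepsilon k^0$-nondominated solutions if the criteria are quasiconvex, and for $\varepsilon k^0$-minimal solutions if they are quasiconcave and finite in number. The usual $\sqrt\varepsilon$ is replaced by quantities of order $(\log\frac1\varepsilon)^{-1/2^{m-2}}$ and $\varepsilon^{1/(1+2^{m-1})}$, respectively. Both worst-case rates are optimal, already for one criterion. If the two convexity assumptions are exchanged, there is no uniform rate. For finitely many quasiconvex criteria we also obtain a multiplier rule in Asplund spaces.

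**Key Words:** Vector optimization, Variable ordering structure, Ekeland's variational principle, Convex preferences, Nested convex sets.

**Mathematics subject classifications (MSC 2020):** 90C29, 49J53, 52A20.

## 1 Introduction

By Ekeland's principle [10], an $\varepsilon$-minimizer of a lower semicontinuous function on a Banach space lies within distance $\sqrt\varepsilon$ of an exact minimizer of a perturbation with slope $\sqrt\varepsilon$. Bao, Eichfelder, Soleimani and Tammer [1] extended this statement to vector problems in which each value $y$ has its own ordering set $C(y)$.

For minimal solutions, their results either assume $C(f(x))\subset C(f(\bar x))$ near the approximate solution $\bar x$, or refer to an auxiliary cone-valued map [1, Theorems 3.8 and 3.12]. For nondominated solutions, the new point minimizes a perturbed scalar functional built from the old value $f(\bar x)$ [1, Theorem 4.7]. Bao, Mordukhovich, Soubeyran and Tammer [3] develop the scalarization approach further in quasimetric spaces. Durea, Günther, Strugariu and Tammer [9, Theorem 3.1] weaken the assumptions for nondominated solutions, again with a scalarized conclusion.

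In [1, Remark 3.13] the local inclusion is contrasted with a hypothesis of Bao, Mordukhovich and Soubeyran [2] that makes the ordering transitive. For closed convex cones, transitivity is itself an inclusion between ordering cones. The standing assumptions of [1], however, admit ordering sets that are not cones, and for these no such inclusion follows. This suggests a question: *is transitivity enough for a vector Ekeland principle, and does $\sqrt\varepsilon$ survive?*

We study it under the following assumptions.

**(A1)** $\Omega$ is a nonempty closed subset of a Banach space $X$, and $f:\Omega\to\mathbb R^m$, $m\ge2$, is Lipschitz with constant $L>0$ for the Euclidean norm $|\cdot|$.

**(A2)** $k^0\in\mathbb R^m$ is a unit vector, $r\in(0,1)$, and $\mathcal U$ is a nonempty family of continuous functions $U:\mathbb R^m\to\mathbb R$, called *criteria*, such that
$$U\big(y+t(k^0+v)\big)>U(y)\qquad\text{for all } y\in\mathbb R^m,\ t>0,\ |v|<r .$$

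We write $y\preceq z$ iff $U(y)\le U(z)$ for all $U\in\mathcal U$. This is the usual multi-utility description of a closed preorder [11]. It gives two variable ordering structures,
$$C_1(y):=\{v\mid y-v\preceq y\},\qquad C_2(y):=\{v\mid y\preceq y+v\}.$$
Both satisfy the standing assumptions of [1]. In the notation of that paper, the relation $\le_1$ for $C_1$ and the relation $\le_2$ for $C_2$ coincide with $\preceq$. Linear criteria give fixed solid convex cones. For a single differentiable criterion, on the other hand, $C_i(y)\subset C_i(z)$ forces the gradients at $y$ and $z$ to be parallel, so the inclusion hypotheses typically fail.

We consider the problem
$$\text{minimize } f(x)\ \text{ subject to } x\in\Omega\ \text{ with respect to }\preceq, \tag{VVOP}$$
where minimal solutions refer to $C_1$ and nondominated solutions refer to $C_2$.

Fix $m$, $r$ and $L$. We look for the smallest $\omega(\varepsilon)$ such that, in every problem, each $\varepsilon k^0$-solution lies within $\omega(\varepsilon)$ of a point $x_\varepsilon$ that is an exact solution after the perturbation $\omega(\varepsilon)\|\cdot-x_\varepsilon\|k^0$. Exactness is meant as in assertion (iii) of Theorems 3.2 and 4.2. The order of $\omega(\varepsilon)$ as $\varepsilon\to0$ is as follows.

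| Criteria | $\varepsilon k^0$-minimal solutions | $\varepsilon k^0$-nondominated solutions |
|---|---|---|
| quasiconvex | does not tend to $0$ | $(\log\frac1\varepsilon)^{-1/2^{m-2}}$ |
| quasiconcave | $\varepsilon^{1/(1+2^{m-1})}$ (for a fixed finite number of criteria) | does not tend to $0$ |

Thus transitivity alone is not enough, but transitivity with the appropriate convexity is. Our main result is the logarithmic entry. It shows that for convex preferences, nondominated solutions admit a uniform vector principle while minimal solutions do not.

We need no inclusions between ordering sets and no lower bound on $f$. In return we need a Lipschitz objective and a finite-dimensional image space, which [1] does not. Neither restriction can be removed (Remark 5.4).

The proofs estimate the length of paths that cross nested convex sets obliquely. The orthogonal case goes back to Manselli and Pucci [12] and belongs to the theory of self-contracted curves [6, 7, 14], from which we take the idea of studying projections of the convex hull of the remaining path. Bolte, Daniilidis, Ley and Mazet [4] showed that the Hausdorff distances between successive nested convex bodies need not be summable.

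Section 2 contains the length estimates. Minimal and nondominated solutions are treated in Sections 3 and 4. Section 5 proves sharpness, and Section 6 gives a necessary optimality condition.

## 2 Preliminaries

Throughout, $\nu:=2^{m-2}$. The letter $c$ denotes positive constants that depend only on $m$ and may change from line to line. By (A2), for $U\in\mathcal U$ and $t>0$,
$$U(y')\le U(y-tk^0)\ \text{ or }\ U(y'+tk^0)\le U(y)\quad\Longrightarrow\quad |y-y'|\ge rt. \tag{1}$$

Let $\mathbf y=(y_0,\dots,y_n)$ be a sequence in a Euclidean space $E$. Put $T(i,j):=\sum_{i\le l<j}|y_{l+1}-y_l|$, and call $T:=T(0,n)$ the *length* of $\mathbf y$. For $j<n$ and $J\subset\{0,\dots,n-1\}$ put
$$\delta_j(\mathbf y):=\operatorname{dist}\big(y_j,\operatorname{conv}\{y_i\mid i>j\}\big),\qquad P_J(\mathbf y):=\sum_{j\in J}\delta_j(\mathbf y),\qquad g_j(u):=\min_{i>j}\langle u,y_j-y_i\rangle .$$
Then $P_J(\mathbf y)\le T$, and $g_j$ is concave and positively homogeneous. If $\pi_F$ is the orthogonal projection onto a subspace $F$, the separation theorem gives
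$$\delta_j(\pi_F\mathbf y)=\max\{g_j(u)\mid u\in F,\ |u|\le1\}. \tag{2}$$

The first lemma controls the indices at which there are few separating functionals.

**Lemma 2.1.** *Let $H\subset E$ be an affine subspace of positive dimension, and let $\beta>0$. Suppose that for each $j\in J$ there is $u_j\in H$ such that $g_j(u_j)>0$ and $g_j\le0$ on $\Sigma_j:=\{u\in H\mid |u-u_j|=\beta\}$. Then $\sum_{j\in J}g_j(u_j)\le4\beta T$.*

*Proof.* Put $S(j,p):=\sum_{l\in J\cap[j,p)}g_l(u_l)$. It suffices to find, for each $j\in J$, an index $p>j$ with $S(j,p)\le4\beta T(j,p)$. Indeed, $J$ can then be covered from left to right by disjoint intervals $[j,p)$ of this kind.

Fix $j\in J$. If $p\ge j$ and $|u_l-u|\le\gamma$ for all $l\in J\cap[j,p)$, then
$$S(j,p)\le\langle u,y_j-y_p\rangle+\gamma T(j,p). \tag{3}$$
To see this, let $l'$ be the successor of $l$ in $(J\cap[j,p))\cup\{p\}$, and add the inequalities $g_l(u_l)\le\langle u,y_l-y_{l'}\rangle+\gamma|y_l-y_{l'}|$.

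Let $i$ be the first index of $J$ after $j$ with $|u_i-u_j|>\beta$, and let $i=n$ if there is none. If $\langle u_j,y_j-y_p\rangle\le\beta|y_j-y_p|$ for some $p\in(j,i]$, then (3) yields $S(j,p)\le2\beta T(j,p)$, and we are done.

Otherwise $\langle u,y_j-y_p\rangle>0$ for all $p\in(j,i]$ and $u\in\Sigma_j$. Since $g_j\le0$ on $\Sigma_j$, we have $i<n$, hence $i\in J$, and
$$G(u):=\min_{p\ge i}\langle u,y_j-y_p\rangle\le0\qquad\text{for } u\in\Sigma_j .$$
Let $l$ be the last index of $J\cap[j,i)$. Apply (3) with $p=l$, $u=u_l$ and $\gamma=2\beta$, and add $g_l(u_l)\le\min_{p\ge i}\langle u_l,y_l-y_p\rangle$. This gives
$$S(j,i)\le G(u_l)+2\beta T(j,i).$$

Now $G(u)=\langle u,y_j-y_i\rangle-\Gamma(u)$, where $\Gamma(u):=\max_{p\ge i}\langle u,y_p-y_i\rangle$. The function $\Gamma$ is convex and nonnegative, and $\Gamma(u_i)=0$ because $g_i(u_i)>0$. The segment $[u_l,u_i]$ meets $\Sigma_j$ at a point $w$, for which $\Gamma(w)\le\Gamma(u_l)$ and $|w-u_l|\le2\beta$. Therefore
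$$G(u_l)\le G(w)+2\beta|y_j-y_i|\le2\beta T(j,i),$$
and $p=i$ has the required property. □

**Lemma 2.2.** *Let $2\le q:=\dim E\le m$ and $e\in E$. For every $\mathbf y$ and $J$ there is a subspace $F$ of dimension $q-1$ such that*
$$P_J(\mathbf y)^2\le c\,T\,P_J(\pi_F\mathbf y)\qquad\text{and}\qquad|\pi_Fe|^2\ge(1-2/q)|e|^2 .$$

*Proof.* Choose orthonormal coordinates $u^1,\dots,u^q$ in which all coordinates of $e$ are equal. Consider the hyperplanes $F_{a,b,\tau}:=\{u\mid u^b=\tau u^a\}$ with $a\ne b$ and $|\tau|\le2$. Their normals have at most two nonzero coordinates, so they all satisfy the second inequality. Let $F$ maximize $P_J(\pi_F\mathbf y)$ in this compact family, and let $P'$ be the maximum.

Fix $\beta\in(0,1]$. For each $j\in J$ with $\delta_j:=\delta_j(\mathbf y)>0$, choose $u_j$ with $\|u_j\|_\infty=1$ and $g_j(u_j)\ge\delta_j$. Assign $j$ to one of the $2q$ affine hyperplanes $\{u^a=\pm1\}$ that contains $u_j$. The indices satisfying the hypothesis of Lemma 2.1 in their hyperplane contribute at most $8q\beta T$ to $P_J(\mathbf y)$.

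For each remaining $j$ there is $v$ with $v^a=0$, $|v|=\beta$ and $g_j(u_j+v)>0$. By concavity, $g_j\ge\delta_j/2$ on the segment $[u_j,u_j+v/2]$, whose points have norm at most $2\sqrt q$. Choose $b$ with $|v^b|\ge\beta/\sqrt q$. The segment meets $F_{a,b,\tau}$ for all $\tau$ in a subinterval of $[-2,2]$ of length at least $\beta/(2\sqrt q)$. By (2),
$$\int_{-2}^2\delta_j(\pi_{F_{a,b,\tau}}\mathbf y)\,d\tau\ge\frac{\beta\delta_j}{8q}.$$
Summing over $j$ and over the pairs $(a,b)$, we obtain
$$P_J(\mathbf y)\le8q\beta T+32q^3P'/\beta .$$
Take $\beta=(P'/T)^{1/2}$ if $P'>0$, and let $\beta\to0$ otherwise. □

Projections do not increase length, so the lemma can be iterated. For $\mathbf y$ in $\mathbb R^m$ and a unit vector $e$, we obtain a plane $F$ and a line $F'$ with
$$P_J(\mathbf y)^{\nu}\le c\,T^{\nu-1}P_J(\pi_F\mathbf y),\qquad|\pi_Fe|\ge1/\nu, \tag{4}$$
$$P_J(\mathbf y)^{2\nu}\le c\,T^{2\nu-1}P_J(\pi_{F'}\mathbf y). \tag{5}$$

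**Corollary 2.3.** *Let $K\subset\mathbb R^m$ be closed and convex. Suppose that for $j=0,\dots,n$,*
$$\operatorname{dist}(y_j,K)\le\eta\qquad\text{and}\qquad0\le\rho_j\le\operatorname{dist}\big(y_j,\operatorname{conv}(K\cup\{y_i\mid i>j\})\big).$$
*Then $\big(\sum_j\rho_j\big)^{2\nu}\le c\,(T+\eta)^{2\nu-1}\eta$.*

*Proof.* Append to $\mathbf y$ the nearest points in $K$ of $y_n,\dots,y_0$, in this order. The new sequence has length at most $2T+\eta$, and $\delta_j\ge\rho_j$ for $j\in J:=\{0,\dots,n\}$.

After projection onto a line, $\delta_j$ is the amount by which the interval spanned by the later points grows when $y_j$ is added. Every $y_j$ is within $\eta$ of an appended point, so these amounts sum to at most $2\eta$. Now apply (5). □

For nondominated solutions we will only know that the *first* point is close to $K$. The path can then move outward through many scales. The next lemma treats all scales at once. Put $\sigma:=1/(10\nu)$.

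**Lemma 2.4.** *Let $e\in\mathbb R^m$ be a unit vector. Let $Z_1,\dots,Z_M$ be nonempty finite sequences of length at most $\sigma$, all lying within distance $2\sigma$ of $e$. Form the concatenation*
$$\mathbf z:=(2Z_1,Z_1,2Z_2,Z_2,\dots,2Z_M,Z_M,0),$$
*where $2Z_a$ is the dilate of $Z_a$. Let $J$ be the set of positions occupied by $Z_1,\dots,Z_M$. Then $P_J(\mathbf z)^\nu\le cM^{\nu-1}$.*

*Proof.* The length of $\mathbf z$ is at most $cM$. By (4), it suffices to show $P_J(\pi_F\mathbf z)\le3$ for every plane $F$ with $|\pi_Fe|\ge1/\nu$.

Project onto $F$ and dilate by $1/|\pi_Fe|\ge1$. In suitable coordinates $(\xi,\zeta)$, each $Z_a$ now lies within $1/5$ of $(1,0)$ and has length at most $1/10$. Let $[s_a^-,s_a^+]\subset[-\frac14,\frac14]$ be the smallest interval containing the slopes $\zeta/\xi$ of all points of $Z_a,\dots,Z_M$. The block $Z_M$ contributes at most $2$ to $P_J$.

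Let $a<M$. The points following $Z_a$ include $0$ and points $p^\pm$ with slopes $s^\pm_{a+1}$ and abscissae at least $8/5$. A point of $Z_a$ with slope in $[s_{a+1}^-,s_{a+1}^+]$ lies in $\operatorname{conv}\{0,p^-,p^+\}$ and contributes nothing.

Put $h(\xi,\zeta):=\zeta-s_{a+1}^+\xi$ and $\Delta:=s_a^+-s_{a+1}^+$. Consider the points of $Z_a$ that have $h>0$ and a positive contribution. They satisfy $h\le\frac65\Delta$. The last of them contributes at most its value of $h$, which is its vertical distance from $[0,p^+]$.

Let $z,z'$ be consecutive among these points. Along the broken line through $0,z',p^+$, the value of $h$ is a Lipschitz function of $\xi$ with constant at most $\frac52h(z')\le3\Delta$. The point $z$ lies above this line, since $h(z)>0$ and $z\notin\operatorname{conv}\{0,z',p^+\}$. Hence $z$ contributes at most
$$h(z)-h(z')+3\Delta|z-z'|.$$
These contributions sum to at most $\frac65\Delta+\frac3{10}\Delta\le2\Delta$.

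Likewise, the points with slope below $s^-_{a+1}$ contribute at most $2(s^-_{a+1}-s^-_a)$. Summing over $a$ gives $P_J\le2+2\cdot\frac12=3$. □

**Theorem 2.5.** *Let $\kappa\ge1$, $\eta>0$, and $y_0,\dots,y_n\in\mathbb R^m$ with $|y_0|\le\eta$. Suppose that $\rho_0,\dots,\rho_{n-1}\ge0$ satisfy*
$$\rho_j\le\operatorname{dist}\big(y_j,\operatorname{conv}\{0,y_{j+1},\dots,y_n\}\big),\qquad T(i,j)\le\kappa\sum_{i\le l<j}\rho_l+\eta\quad(i<j). \tag{6}$$
*Then $\kappa\sum_j\rho_j\le\eta\exp(c\kappa^\nu)$.*

*Proof.* By scaling, let $\eta=\sigma/2$. We first show that $R:=\max\{1,|y_0|,\dots,|y_n|\}$ is at most $\exp(c\kappa^\nu)$. Deleting final points preserves (6), so for this purpose we may assume $R=|y_n|\ge2$.

Let $Q:=\lfloor\log_2R\rfloor$. For each $i=0,\dots,Q-1$, take the last index $j$ with $|y_j|\le2^i$. Let $j_1<\dots<j_M$ be the distinct indices obtained, let $\mu_a$ be their multiplicities, and put $R_a:=|y_{j_a}|$. Then $\sum_a\mu_a=Q$, and
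$$R_1\le1<R_a\ \ (a\ge2),\qquad 2R_a\le|y_n|,\qquad R_b>2R_a\ \ (b\ge a+2),$$
$$|y_{j_a+1}|>2^{\mu_a-1}\max\{R_a,1\}.$$
Since $\rho_{j_1}\le R_1\le1$, we get $\mu_1\le|y_{j_1+1}|\le\kappa+2$.

For $a\ge2$, let $j_a'$ be the first index after $j_a$ with $T(j_a,j_a')>\sigma R_a$. It exists because $|y_n|\ge2R_a$. Put $I_a:=[j_a,j_a')$. We have
$$T(j_a,j_a')\ge\max\{\sigma,\mu_a-1\}R_a\ge\sigma\mu_aR_a,$$
so (6) gives
$$\sum_{j\in I_a}\frac{\rho_j}{R_a}\ge\frac{\sigma\mu_a}{2\kappa}. \tag{7}$$
The sequence $Z_a:=(y_j/R_a)_{j\in I_a}$ starts on the unit sphere and has length at most $\sigma$.

Split $\{2,\dots,M\}$ into at most $c$ classes such that, within a class, all $a$ have the same parity and all $y_{j_a}/R_a$ are within $\sigma$ of one unit vector. Fix a class and form $\mathbf z$ from its blocks as in Lemma 2.4.

If $a<b$ belong to the class, then $R_b>2R_a$. Hence $j_b\notin I_a$, so $I_a$ precedes $I_b$. Moreover, the points of $R_aZ_b$ and $2R_aZ_b$ lie on the segments $[0,y_i]$, $i\in I_b$. By (6), the point $y_j/R_a$ of $Z_a$ therefore has distance at least $\rho_j/R_a$ from the convex hull of the points following it in $\mathbf z$.

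Let $\mu$ be the sum of the $\mu_a$ over the class. The class has at most $\mu$ members, so (7) and Lemma 2.4 yield
$$\Big(\frac{\sigma\mu}{2\kappa}\Big)^\nu\le c\mu^{\nu-1}.$$
Thus $\mu\le c\kappa^\nu$. It follows that $Q\le c\kappa^\nu$, which is the claimed bound on $R$.

Return to the whole sequence and put $\rho:=\sum_j\rho_j$. Corollary 2.3 with $K=\{0\}$ and $\rho_n=0$ gives $\rho^{2\nu}\le c(\kappa\rho+2R)^{2\nu-1}R$. Distinguishing the cases $\kappa\rho\le R$ and $\kappa\rho>R$, we get $\kappa\rho\le c\kappa^{2\nu}R$. The assertion follows after enlarging $c$. □

It remains to pass from bounds on finite sequences to an exact solution. Let $\to$ be a relation on $\Omega$ such that $x\to x'$ implies $U(f(x'))<U(f(x))$ for all $U\in\mathcal U$. We call such a step *improving*.

A *$\gamma$-chain* is a sequence $x_0,\dots,x_n$ in $\Omega$ with $f(x_{j+1})\preceq f(x_j)$ for all $j$, in which the non-improving steps have total length at most $\gamma$. Its *gain* is the total length of its improving steps. The next proof adapts the argument of Dancs, Hegedüs and Medvegyev [5].

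**Lemma 2.6.** *Suppose that, for some $\gamma>0$, all $\gamma$-chains starting at $\bar x$ have gain at most $S$. Then there is $x_\varepsilon\in\Omega$ with $\|x_\varepsilon-\bar x\|\le S$ from which no improving step starts. Moreover, either $x_\varepsilon=\bar x$ or $U(f(x_\varepsilon))<U(f(\bar x))$ for all $U\in\mathcal U$.*

*Proof.* Write $x\rightsquigarrow x'$ iff, for every $\gamma'>0$, some $\gamma'$-chain leads from $x$ to $x'$. This relation is reflexive and transitive and contains $\to$. If $\bar x=x_0\rightsquigarrow\dots\rightsquigarrow x_n$, then concatenating chains and letting $\gamma'\to0$ shows that $\sum_i\|x_{i+1}-x_i\|\le S$.

Starting at $x_0=\bar x$, choose $x_{i+1}$ with $x_i\rightsquigarrow x_{i+1}$ and
$$\|x_{i+1}-x_i\|\ge\tfrac12\sup\{\|x-x_i\|\mid x_i\rightsquigarrow x\}.$$
The sequence converges to some $x_\varepsilon\in\Omega$ with $\|x_\varepsilon-\bar x\|\le S$. By continuity, $f(x_\varepsilon)\preceq f(x_l)$ for all $l$. Appending the step from $x_l$ to $x_\varepsilon$, with $l$ large, shows that $x_i\rightsquigarrow x_\varepsilon$ for all $i$.

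If $x_\varepsilon\to x$, then $x_i\rightsquigarrow x$ for all $i$. Hence $\|x-x_i\|\le2\|x_{i+1}-x_i\|$, which forces $x=x_\varepsilon$, a contradiction. Finally, if $x_\varepsilon\ne\bar x$, then a $\gamma'$-chain from $\bar x$ to $x_\varepsilon$ with $\gamma'<\|x_\varepsilon-\bar x\|$ contains an improving step. This proves the last assertion. □

## 3 A variational principle for $\varepsilon k^0$-minimal solutions

For the structure $C_1$, the solution concept of [1, Definition 3.1] reads as follows.

**Definition 3.1.** A point $\bar x\in\Omega$ is an *$\varepsilon k^0$-minimal solution* of (VVOP) iff there is no $x\in\Omega$ with $f(x)+\varepsilon k^0\preceq f(\bar x)$ and $f(x)+\varepsilon k^0\ne f(\bar x)$.

**Theorem 3.2.** *Assume (A1) and (A2), and let $\mathcal U$ be a finite family of quasiconcave functions. Let $\varepsilon,\lambda>0$, and let $\bar x$ be $\varepsilon k^0$-minimal. Then there is $x_\varepsilon\in\Omega$ such that*

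(i) *$f(x_\varepsilon)\preceq f(\bar x)$, and $x_\varepsilon$ is $\varepsilon k^0$-minimal;*

(ii) $\displaystyle\|x_\varepsilon-\bar x\|\le c\,\frac\varepsilon L\Big(\frac{|\mathcal U|\,L}{r\lambda}\Big)^{2^{m-1}}$, *where $c$ depends only on $m$;*

(iii) *$f(x)+\lambda\|x-x_\varepsilon\|k^0\notin f(x_\varepsilon)-C_1(f(x_\varepsilon))$ for all $x\in\Omega\setminus\{x_\varepsilon\}$.*

*Proof.* Let $x\to x'$ mean that $x'\ne x$ and $f(x')+\lambda\|x'-x\|k^0\preceq f(x)$. Put $\kappa:=L/(r\lambda)$. If $\kappa<1$, then (1) excludes improving steps, and we take $x_\varepsilon=\bar x$.

Let $\kappa\ge1$. Consider an $(\varepsilon/L)$-chain starting at $\bar x$ with gain $s>0$, and put $y_j:=f(x_j)$. The length of $(y_j)$ is at most $Ls+\varepsilon$.

By Definition 3.1, each improving step $x_j\to x_{j+1}$ admits a criterion $U$ with $U(y_{j+1}+\varepsilon k^0)\ge U(y_0)$. Some criterion $U$ serves for steps of total length at least $s/|\mathcal U|$. The endpoints $y_{j+1}$ of these steps are within $\varepsilon$ of the closed convex set $K:=\{U\ge U(y_0)\}$.

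For each of these steps, the convex set $\{U\ge U(y_j)\}$ contains $K$ and $y_0,\dots,y_j$. By (1), its distance from $y_{j+1}$ is at least $r\lambda\|x_{j+1}-x_j\|$. Applying Corollary 2.3 to the selected endpoints in reverse order gives
$$\Big(\frac{Ls}{|\mathcal U|\kappa}\Big)^{2\nu}\le c\,(Ls+2\varepsilon)^{2\nu-1}\varepsilon .$$
Hence $Ls\le c(|\mathcal U|\kappa)^{2\nu}\varepsilon$. Lemma 2.6 now gives (ii), (iii) and $f(x_\varepsilon)\preceq f(\bar x)$.

Suppose that $x_\varepsilon\ne\bar x$ and $f(x)+\varepsilon k^0\preceq f(x_\varepsilon)$ for some $x$. Then $U(f(x)+\varepsilon k^0)<U(f(\bar x))$ for all $U$, contrary to the assumption on $\bar x$. This completes the proof of (i). □

**Remark 3.3.** By (iii), $x_\varepsilon$ is a minimal solution of the perturbed problem for the given structure $C_1$, with no auxiliary cone-valued map. For $\lambda=\varepsilon^{1/(1+2^{m-1})}$, the bound in (ii) is a constant multiple of $\lambda$.

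## 4 A variational principle for $\varepsilon k^0$-nondominated solutions

For the structure $C_2$, [1, Definition 4.1] takes the following form.

**Definition 4.1.** A point $\bar x\in\Omega$ is an *$\varepsilon k^0$-nondominated solution* of (VVOP) iff there is no $x\in\Omega$ with $f(x)\preceq f(\bar x)-\varepsilon k^0$ and $f(x)\ne f(\bar x)-\varepsilon k^0$.

**Theorem 4.2.** *Assume (A1) and (A2), and let $\mathcal U$ be any family of quasiconvex functions. Let $\varepsilon,\lambda>0$, and let $\bar x$ be $\varepsilon k^0$-nondominated. Then there is $x_\varepsilon\in\Omega$ such that*

(i) $f(x_\varepsilon)\preceq f(\bar x)$;

(ii) $\displaystyle\|x_\varepsilon-\bar x\|\le\frac\varepsilon L\exp\Big(c\Big(\frac L{r\lambda}\Big)^{2^{m-2}}\Big)$, *where $c$ depends only on $m$;*

(iii) *$f(x_\varepsilon)\notin f(x)+\lambda\|x-x_\varepsilon\|k^0+C_2(f(x))$ for all $x\in\Omega\setminus\{x_\varepsilon\}$.*

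*Proof.* Let $x\to x'$ now mean that $x'\ne x$ and $f(x')\preceq f(x)-\lambda\|x'-x\|k^0$. As before, we may assume $\kappa:=L/(r\lambda)\ge1$.

Consider an $(\varepsilon/L)$-chain $x_0,\dots,x_n$ with $x_0=\bar x$. Put $y_j:=f(x_j)$ and $z:=y_0-\varepsilon k^0$. By Definition 4.1, there is $U\in\mathcal U$ with $U(z)\le U(y_n)$. The convex set
$$K_j:=\{U\le U(y_{j+1})\}$$
therefore contains $z,y_{j+1},\dots,y_n$.

Put $\rho_j:=r\lambda\|x_{j+1}-x_j\|$ for improving steps and $\rho_j:=0$ for the others. By (1), $\operatorname{dist}(y_j,K_j)\ge\rho_j$. By the Lipschitz property, $T(i,j)\le\kappa\sum_{i\le l<j}\rho_l+\varepsilon$.

Thus Theorem 2.5 applies to the points $y_j-z$ with $\eta=\varepsilon$. The gain of the chain equals $\kappa\sum_j\rho_j/L$, so it is at most $(\varepsilon/L)\exp(c\kappa^\nu)$. Lemma 2.6 gives (i)–(iii). □

**Remark 4.3.** In (iii) the ordering set is evaluated at the unperturbed value $f(x)$, as in [3]. The functional used in [1, Section 4] is, in our setting,
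$$\varphi_{z}(y)=\inf\{t\mid y\preceq z+tk^0\}.$$
Assertion (iii) says that $x_\varepsilon$ is the strict minimizer of $\varphi_{f(x_\varepsilon)}\circ f+\lambda\|\cdot-x_\varepsilon\|$. The conclusion of [1, Theorem 4.7] has $\varphi_{f(\bar x)}$ in this place, and $\lambda=\sqrt\varepsilon$.

For $\varepsilon<1$ and the constant $c$ of (ii), the choice
$$\lambda=\frac Lr\Big(\frac{2c}{\log(1/\varepsilon)}\Big)^{1/2^{m-2}} \tag{8}$$
gives $\|x_\varepsilon-\bar x\|\le\sqrt\varepsilon/L$. The next section shows that a slope of this order is necessary.

## 5 Sharpness of the variational principles

In this section constants may also depend on $r$. Write $\mathbb R^m=W\times\mathbb R$ with $k^0=(0,1)$, and put $\alpha:=\sqrt{r^{-2}-1}$.

A *cutting sequence* consists of points $y_0,\dots,y_n$ and affine functions $\ell_j(w,t)=t+\langle a_j,w\rangle+b_j$ with $|a_j|\le\alpha$ such that
$$\rho_j:=\ell_j(y_j)>0,\qquad\ell_j(y_i)\le0\quad(i>j).$$

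**Lemma 5.1.** *For every cutting sequence there is a quasiconvex criterion $U$ satisfying (A2) such that:*

(a) *$U(y_{j+1})\le U(y_j-\frac14\rho_jk^0)$ for $j<n$;*

(b) *$U\big(y_{j+1}+\frac14(\min_{i\le j}\rho_i)k^0\big)\le U(y_j)$ for $j<n$;*

(c) *if $\ell_i(z)\le0$ for all $i$, then $U(z)<U(y_j)$ for all $j$;*

(d) *if $\ell_0(z)>\rho_0$, then $U(z)>U(y_0)$.*

*Proof.* Choose $\eta_0>\dots>\eta_n>0$ with $\eta_j\le\rho_j/4$, and put
$$\psi_j:=\max_{i\le j}(\ell_i-\rho_i/2)-\eta_j .$$
Define $\psi_s$ for $s\in[0,n]$ by piecewise linear interpolation in $s$. Put $\psi_s:=\psi_0+s$ for $s<0$ and $\psi_s:=\psi_n+s-n$ for $s>n$.

Each $\psi_s$ is convex and $r^{-1}$-Lipschitz, and $\psi_s(y+tk^0)=\psi_s(y)+t$. For each $y$, the map $s\mapsto\psi_s(y)$ is an increasing homeomorphism of $\mathbb R$. Let $U(y):=-s$, where $\psi_s(y)=0$. Then
$$\{U\le-s\}=\{\psi_s\le0\},\qquad\{U<-s\}=\{\psi_s<0\}.$$
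So $U$ is continuous and quasiconvex, and it satisfies (A2).

We have $\psi_j(y_j)\ge\rho_j/4$, while $\psi_j(z)<-\frac12\min_{i\le j}\rho_i$ whenever $\ell_0(z),\dots,\ell_j(z)\le0$. This gives (a)–(c). Since $\psi_0(y_0)>0$, we also have $\{U\le U(y_0)\}=\{\ell_0\le\rho_0\}$, which gives (d). □

We next construct long cutting sequences with short steps. In the induction, a new coordinate moves back and forth along a parabola and absorbs most of the downward drift of the previous sequence.

**Lemma 5.2.** *For each integer $q\ge0$ there are constants $A,c>0$ with the following property. Let $N\ge1$ be an integer, $Q:=N^{2^q}$ and $\theta:=AN/Q$. Then there are $y_j=(w_j,t_j)\in\mathbb R^q\times\mathbb R$ and $a_j\in\mathbb R^q$, $j\ge0$, such that*
$$|a_j|\le c,\qquad|y_{j+1}-y_j|\le cN,\qquad|w_j|+|t_j+\theta j|\le cQ,$$
$$D(j,i):=t_j-t_i+\langle a_j,w_j-w_i\rangle\ge\max\{1,\ \theta(i-j)-2A\}\qquad(i>j).$$

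*Proof.* For $q=0$, take $A=1$ and $t_j=-j$.

Suppose that the sequence is given for $q$. Put
$$n:=Q^2/N,\quad s_j:=\lfloor j/n\rfloor,\quad\xi_j:=\operatorname{dist}(Nj,2Q^2\mathbb Z),\quad A':=1+2A+A^2/4 .$$
The new parameters are $Q'=Q^2$ and $\theta'=A'/n$. Define
$$w_j':=(w_j,\xi_j),\qquad t_j':=t_j+\theta j-\frac{\xi_j^2}{Q^2}-A's_j,\qquad a_j':=\Big(a_j,\ \frac{2\xi_j}{Q^2}-(-1)^{s_j}\frac AQ\Big).$$
The three upper bounds follow from $0\le\xi_j\le Q^2$, $|\xi_{j+1}-\xi_j|=N$ and $\theta\le A$.

With $h:=(\xi_i-\xi_j)/Q$, direct calculation gives
$$D'(j,i)=D(j,i)-\theta(i-j)+h^2+(-1)^{s_j}Ah+A'(s_i-s_j).$$
If $s_i=s_j$, then $(-1)^{s_j}Ah=\theta(i-j)$, so $D'(j,i)\ge D(j,i)\ge1$. In all cases,
$$D'(j,i)\ge-2A-A^2/4+A'(s_i-s_j)=1+A'(s_i-s_j-1).$$
The right side is at least $1$ if $s_i>s_j$, and it is always at least $\theta'(i-j)-2A'$. □

**Theorem 5.3.** *Let $m\ge2$ and $r\in(0,1)$. There are $c_0,\kappa_0>0$, depending only on $m$ and $r$, such that the following hold whenever $\varepsilon,\lambda,L>0$ and $L/\lambda\ge\kappa_0$. In each case the problem has one criterion, and $\Omega$ is a finite subset of $\mathbb R$.*

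(a) *There are data satisfying the assumptions of Theorem 3.2 for which every point with property (iii) has distance at least $c_0\frac\varepsilon L(L/\lambda)^{2^{m-1}}$ from $\bar x$.*

(b) *There are data satisfying the assumptions of Theorem 4.2 for which every point with property (iii) has distance at least $\frac\varepsilon L\exp\big(c_0(L/\lambda)^{2^{m-2}}\big)$ from $\bar x$.*

(c) *If "quasiconcave" and "quasiconvex" are exchanged in Theorems 3.2 and 4.2, then in either theorem this distance can be arbitrarily large.*

*Proof.* Suppose that a cutting sequence satisfies
$$|y_{j+1}-y_j|\le\frac{L\rho_j}{4\lambda}\qquad(j<n). \tag{9}$$
Let $\Omega=\{x_0<\dots<x_n\}$ with $x_{j+1}-x_j=\rho_j/(4\lambda)$, put $f(x_j):=y_j$, and take $U$ from Lemma 5.1. Then $f$ is $L$-Lipschitz.

We also use the *reflected problem*, with objective $-f$ and the quasiconcave criterion $y\mapsto-U(-y)$. Reflection reverses improving steps and exchanges the two kinds of improving step used in Sections 3 and 4.

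Replacing $\Omega,f,U$ by $s\Omega$, $sf(\cdot/s)$, $U(\cdot/s)$ multiplies $\varepsilon$ and all distances by $s$, and leaves $L$ and $\lambda$ unchanged. It therefore suffices to treat one value of $\varepsilon$ in each case.

(a) Take Lemma 5.2 with $q=m-1$, so that $Q=N^{2\nu}$, and keep the indices $j\le n:=Q^2/N$. Then $|y_j|\le cQ$. Put
$$\ell_j(w,t):=t-t_j+\langle a_j,w-w_j\rangle+1 .$$
Dilating $W$ by a constant factor makes the slopes at most $\alpha$. We obtain a cutting sequence with $\rho_j=1$ and steps of length at most $c_1N$, for a constant $c_1$. Condition (9) holds for $N:=\lfloor L/(4c_1\lambda)\rfloor$.

For $\varepsilon$ equal to a suitable constant multiple of $Q$, we have $\ell_i(y_j-\varepsilon k^0)\le0$ for all $i,j$. Lemma 5.1(c) gives $U(y_j-\varepsilon k^0)<U(y_n)$ for all $j$. Thus $\bar x:=x_n$ is $\varepsilon k^0$-minimal in the reflected problem. By Lemma 5.1(a), only $x_0$ can have property (iii) there. Its distance from $\bar x$ is
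$$\frac{Q^2}{4N\lambda}\ge\frac{c_1Q^2}L\ge c_0\,\frac\varepsilon L\Big(\frac L\lambda\Big)^{2\nu}.$$

(b) Take $w_j,t_j,a_j$ from Lemma 5.2 with $q=m-2$, so that $Q=N^\nu$. Again keep $j\le n:=Q^2/N$. Define
$$\rho_j:=(1+N/Q)^j,\qquad y_j:=\rho_j\,(Q,w_j,t_j)\in\mathbb R^m,$$
$$\ell_j(\xi,w,t):=t+\langle a_j,w\rangle+\frac\xi Q\big(1-t_j-\langle a_j,w_j\rangle\big).$$
The $\ell_j$ are linear, with coefficients bounded by a constant. We have $\ell_j(y_j)=\rho_j$ and $\ell_j(y_i)=\rho_i(1-D(j,i))\le0$ for $i>j$. After a constant dilation of $W$, this is a cutting sequence with $|y_0|\le cQ$ and $|y_{j+1}-y_j|\le c_1N\rho_j$. Choose $N$ as in (a), so that (9) holds.

For $\varepsilon:=|y_0|/r$, linearity gives $\ell_i(y_0-\varepsilon k^0)\le0$ for all $i$. By Lemma 5.1(c), $\bar x:=x_0$ is $\varepsilon k^0$-nondominated. By Lemma 5.1(a), only $x_n$ can have property (iii). Since $N\le Q$, we have $\rho_{n-1}\ge2^{Q-1}$. Hence
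$$\frac{L\,(x_n-x_0)}\varepsilon\ge\frac{2^{Q}}{cQ}\ge\exp(Q/2)$$
if $\kappa_0$ is large enough. This proves (b).

(c) Let $e\in W$ be a unit vector. Put $y_0:=(0,1)$, $\ell_0(w,t):=t$, and
$$y_j:=(je/\alpha,0),\qquad\ell_j(w,t):=t-\alpha\langle e,w\rangle+j+1\qquad(1\le j\le n).$$
This is a cutting sequence with $\rho_j=1$, and (9) holds if $\kappa_0\ge4(1+1/\alpha)$.

By Lemma 5.1(d), $U(y_j+2k^0)>U(y_0)$ for all $j$. So $x_0$ is $2k^0$-minimal for the quasiconvex criterion $U$. By Lemma 5.1(b), only $x_n$ can have property (iii) of Theorem 3.2.

Also, $U(y_j)\le U(y_0)<U(y_n+2k^0)$ for all $j$. So $x_n$ is $2k^0$-nondominated in the reflected problem, where only $x_0$ can have property (iii) of Theorem 4.2. In both cases the distance is $n/(4\lambda)$, and $n$ is arbitrary. □

For $m=2$, the cuts in (b) form a fan of lines through one point, a configuration familiar from de Finetti's work on convex stratifications [8].

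The table in the introduction now follows. Part (a) shows that a common bound $\omega$ for slope and distance must satisfy $\omega^{1+2^{m-1}}\ge\text{const}\cdot\varepsilon$ for small $\varepsilon$. In (b), for small $\varepsilon$, any slope
$$\lambda\le L\Big(\frac{c_0}{2\log(1/\varepsilon)}\Big)^{1/2^{m-2}}$$
can force a distance of at least $1/(L\varepsilon)$. Thus reducing the slope (8) by a suitable constant factor changes the worst-case distance from at most $\sqrt\varepsilon/L$ to at least $1/(L\varepsilon)$.

**Remark 5.4.**

1. The examples depend on $\varepsilon$ and $\lambda$. Sharpness concerns bounds that are uniform over the class, and a fixed problem may behave better. We do not claim that the dependence on $r$ or $|\mathcal U|$ is optimal.

2. The lower bounds in (a) and (b) tend to infinity with $L$. Hence there is no uniform bound for merely continuous objectives.

3. There is no bound independent of $m$. For orthonormal $e_0,\dots,e_n\in W$, take $y_j:=(e_j,0)$ and $\ell_j(w,t):=t+\alpha\langle e_j,w\rangle$. Then (9) holds if $L/\lambda\ge4\sqrt2/\alpha$, and $\ell_i(y_j-\alpha k^0)\le0$ for all $i,j$. The arguments in (a) and (b) give the distance $n\alpha/(4\lambda)$ with $\varepsilon=\alpha$.

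## 6 Application to necessary optimality conditions

Let $\partial_M$ and $N(\cdot\,;\Omega)$ denote the limiting subdifferential and normal cone. We use two rules valid in Asplund spaces [13, Theorem 3.36 and Corollary 3.43]:

- The subdifferential of a sum of lower semicontinuous functions, all but one of them locally Lipschitz, is contained in the sum of their subdifferentials.
- If $g:X\to\mathbb R^m$ and $h:\mathbb R^m\to\mathbb R$ are locally Lipschitz, then $\partial_M(h\circ g)(x)$ is contained in the union of the sets $\partial_M\langle v,g\rangle(x)$ over $v\in\partial_Mh(g(x))$.

The normalized normals of the ordering at $y$ form the set
$$V(y):=\{v\in\mathbb R^m\mid\langle v,k^0\rangle=1,\ \langle v,y'-y\rangle\le0\text{ for all }y'\preceq y\}.$$

**Theorem 6.1.** *In the setting of Theorem 4.2, let $X$ be Asplund, let $f$ be defined and $L$-Lipschitz on $X$, and let $\mathcal U$ be finite. Then, for the point $x_\varepsilon$ of that theorem, there is $v^*\in V(f(x_\varepsilon))$ with*
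$$0\in\partial_M\langle v^*,f\rangle(x_\varepsilon)+N(x_\varepsilon;\Omega)+\lambda B_{X^*}.$$

*Proof.* The sets $V(y)$ are closed and convex, and by (A2) they are bounded in norm by $1/r$. The graph of $V$ is closed. Indeed, if $y_i\to y$, $y'\preceq y$ and $t>0$, then $y'-tk^0\preceq y_i$ for large $i$, because $\mathcal U$ is finite. Hence $V$ is upper semicontinuous.

For each $U\in\mathcal U$, the convex set $\{U\le U(y)\}$ has a unit outer normal at $y$. By (A2), its scalar product with $k^0$ is at least $r$, so a positive multiple of it belongs to $V(y)$.

Put $y_\varepsilon:=f(x_\varepsilon)$ and let $x\in\Omega\setminus\{x_\varepsilon\}$. By Theorem 4.2(iii), some criterion satisfies $U(y_\varepsilon-\lambda\|x-x_\varepsilon\|k^0)<U(f(x))$. The corresponding normal $v\in V(f(x))$ satisfies
$$\langle v,f(x)-y_\varepsilon\rangle+\lambda\|x-x_\varepsilon\|\ge0 .$$
Let $h$ be the support function of $V(y_\varepsilon)$. By upper semicontinuity of $V$ and the Lipschitz property of $f$,
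$$h(f(x)-y_\varepsilon)+\lambda\|x-x_\varepsilon\|\ge-o(\|x-x_\varepsilon\|)\qquad(x\in\Omega,\ x\to x_\varepsilon).$$
Thus $0$ is a Fréchet subgradient, and hence a limiting subgradient, at $x_\varepsilon$ of the left side plus the indicator function of $\Omega$. The two rules above and $\partial_Mh(0)=V(y_\varepsilon)$ give the assertion. □

In [1, Theorem 5.5], the multiplier is a subgradient of a functional built from $f(\bar x)$. Here it is nonzero and normal to the ordering at the new value $f(x_\varepsilon)$, and no qualification condition is required.
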